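# Smooth functions and local V-Moreau envelopes: a test of degree four in arbitrary Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** The local V-Moreau envelope and its generalized projection are known to behave well for V-primal lower nice functions. We ask on which real Banach spaces every $C^\infty$ function enters this class, at a prescribed point, after a renorming that may depend on the function and the point. We prove that this happens if and only if every continuous 4-homogeneous polynomial is a difference of continuous convex functions (d.c.). No geometric assumption is made on the space. The condition on quartics alone forces the space to be superreflexive, with a $q$-uniformly convex renorming for every $q>4$, and it forces all continuous polynomials to be d.c. Under this condition, the critical order of Hölder smoothness for local delta-convexity equals the infimum of the power types of uniformly convex renormings. Degree four cannot be replaced by degree three.

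**Keywords:** local V-Moreau envelope; V-primal lower nice functions; delta-convex functions; polynomials on Banach spaces; superreflexivity

**Mathematics Subject Classification:** 49J52, 46B03, 46B09, 46G25

## 1. Introduction

Let $X\neq\{0\}$ be a real Banach space. The local V-Moreau envelope of a function $f$ around $\bar x$ is
$$e^V_{\lambda,\bar x,\rho}f(x^*):=\inf_{y\in\bar x+\rho\mathbb B}\Big[f(y)+\frac1{2\lambda}V(x^*,y)\Big],\qquad V(x^*,y):=\|x^*\|^2-2\langle x^*,y\rangle+\|y\|^2. \tag{1.1}$$
The set $\pi^{f,\lambda}_{\bar x,\rho}(x^*)$ of minimizers is a local form of Alber's generalized projection [1]. Bounkhel [2] studied (1.1) for norms that are uniformly convex and uniformly smooth of power type. We call an equivalent norm of this kind *admissible*. His main theorem states that the projection is single-valued and Hölder continuous near $J(\bar x)$ when $f$ is V-primal lower nice (V-p.l.n.) in the sense of [3].

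The scope of this theory depends on the size of the V-p.l.n. class. In a Hilbert space it contains all $C^2$ functions. In $\ell_p$ with $p>2$, even $f(x)=-x_2^2$ is not V-p.l.n. at $e_1$, because $\|e_1+te_2\|^2=1+O(|t|^p)$. We therefore allow the norm to be adapted to $f$, and ask when all smooth functions can be reached in this way.

A smooth V-p.l.n. function is locally d.c., so the question is tied to delta-convexity. Duda, Veselý and Zajíček [6] showed that all $C^{1,1}$ mappings are d.c. on spaces with a 2-uniformly convex renorming. They also showed that, when *arbitrary Banach targets* are allowed, it suffices to test quadratic mappings. Real functions behave differently. Zelený [16] found a $C^{1,1}$ function on $\ell_p$, $2<p<\infty$, that is not d.c. Kalton, Konyagin and Veselý [8] characterized d.c. quadratic forms by a martingale inequality. By their results all quadratic forms on $c_0$ are d.c., so real quadratic forms do not even detect reflexivity. Cepedello Boiso [4] characterized superreflexivity by d.c. approximation of Lipschitz functions, where nonsmooth test functions are available.

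In this paper we show that real polynomials of degree four suffice as test functions in every Banach space. Let $q(X)$ be the infimum of those $q\ge2$ for which $X$ has an equivalent $q$-uniformly convex norm, with $\inf\emptyset=\infty$. Consider the condition

**(Q)** every continuous 4-homogeneous polynomial on $X$ is d.c. on some ball.

Our main result, Theorem 3.2, says that (Q) holds if and only if every $C^\infty$ function is V-p.l.n., at any prescribed point, for some admissible norm. In this case $q(X)\le4$ and all continuous polynomials are d.c. Moreover, all $C^s$ functions are then locally d.c. if $s>q(X)$, but not if $1<s<q(X)$.

The central step is Theorem 3.1, which derives $q(X)\le4$ from (Q). Testing on finite-dimensional $\ell_p$ spaces shows only that $X^*$ has Rademacher type greater than $4/3$, and even type 2 does not imply reflexivity [7]. To go further, we sample trees of functionals from $X^*$-valued martingales and construct polynomials on these trees. Table 1 lists the main notation.

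**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $\mathbb B$, $\mathbb B_E$ | Closed unit balls of $X$ and $E$ |
| $J$ | Normalized duality mapping |
| $p'$ | Conjugate exponent of $p$ |
| $\Delta f(x,h)$ | $\frac12[f(x+h)+f(x-h)]-f(x)$ |
| $r_k$, $\varepsilon_k$ | Signs, independent and uniform when averaged |
| $\operatorname{Var}f$ | Martingale variation of $f$ (Definition 2.2) |
| $C$, $c$ | Positive constants that may change between lines |

## 2. Preliminaries

All polynomials are real and continuous. A continuous function $f$ is d.c. on a convex set exactly when it has a *control function* there, that is, a continuous $\psi$ such that $\psi\pm f$ are convex. Equivalently, $|\Delta f|\le\Delta\psi$.

Write $s>1$ as $s=m+\alpha$, with $m$ an integer and $0<\alpha\le1$. A function is $C^s$ if its Fréchet derivative $D^mf$ exists and is locally $\alpha$-Hölder. Thus, from now on, $C^4$ means $C^{3,1}$. For a convex set $D$, let $\|f\|_{s,D}$ be the maximum of $\sup_D\|D^jf\|$, $0\le j\le m$, and the $\alpha$-Hölder constant of $D^mf$ on $D$.

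**Definition 2.1.** Let the norm be admissible. We write $x^*\in\partial^\pi f(x)$ if, for some $t>0$ and all $x'$ near $x$,
$$f(x')\ge f(x)+\langle x^*,x'-x\rangle-\tfrac t2V(J(x),x'). \tag{2.1}$$
The function $f$ is *V-p.l.n.* at $\bar x$ if there are $\eta_0,c_0,t_0>0$ such that (2.1) holds whenever $t\ge t_0$, $x,x'\in\bar x+\eta_0\mathbb B$, $x^*\in\partial^\pi f(x)$ and $\|x^*\|\le c_0t$ (see [2, Definition 3.1 and Remark 3.1]).

We first relate this notion to convexity. We use the standard fact that, for a $q$-uniformly convex norm, $V(J(x),y)\ge c\|x-y\|^q$ on bounded sets.

**Proposition 2.1.** *Let the norm be admissible and let $f$ be continuously differentiable near $\bar x$.*

*(i) $f$ is V-p.l.n. at $\bar x$ if and only if $f+\frac t2\|\cdot\|^2$ is convex near $\bar x$ for some $t>0$.*

*(ii) In that case, for small $\rho$ and $\lambda$, $\pi^{f,\lambda}_{\bar x,\rho}$ is single-valued and Hölder continuous on $X^*$.*

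*(iii) Let $f$ be a polynomial. Suppose that, for some $\rho$ and all small $\lambda$, $\pi^{f,\lambda}_{\bar x,\rho}$ is single-valued and continuous near $J(\bar x)$. Then $f$ is d.c. on some ball.*

*Proof.* (i) We have $\partial^\pi f(x)\subset\{f'(x)\}$, and (2.1) with $x^*=f'(x)$ is the gradient inequality for $f+\frac t2\|\cdot\|^2$. By continuity, it suffices to show that $\partial^\pi f$ is nonempty on a dense set.

Take a small closed ball centered at $x_0$. For large $t$, the values of $f+tV(J(x_0),\cdot)$ on its boundary exceed the value at $x_0$ by at least 1. By Stegall's variational principle [12], a small linear perturbation attains its minimum at an interior point $x$. Since $V(J(x_0),\cdot)-V(J(x),\cdot)$ is affine, $\partial^\pi f(x)\ne\emptyset$.

For the other parts, let $g=\lambda f+\frac12\|\cdot\|^2$ on $\bar x+\rho\mathbb B$ and $g=+\infty$ elsewhere. The projection is $\pi(x^*)=\operatorname{argmin}(g-x^*)$.

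(ii) If $\rho$ is small and $\lambda t<1$, then $g-\frac{1-\lambda t}2\|\cdot\|^2$ is convex. Minimizers exist by reflexivity. For $y_i\in\pi(x_i^*)$, monotonicity of the subdifferential gives
$$\langle x_1^*-x_2^*,y_1-y_2\rangle\ge(1-\lambda t)\langle J(y_1)-J(y_2),y_1-y_2\rangle\ge c\|y_1-y_2\|^q.$$

(iii) For small $\lambda$, the point $x_0=\pi(J(\bar x))$ is interior to the ball, since $V(J(\bar x),x_0)=O(\lambda)$. On an open neighborhood $U$ of $J(\bar x)$, $\pi$ is a continuous selection of $\partial g^*$. Hence $\partial g^*=\{\pi\}$ on $U$ [12]. Also $g=g^{**}$ on $\pi(U)$.

The function $g^{**}$ lies between $g$ and an affine function touching $g$ at $x_0$. It is therefore Fréchet differentiable at $x_0$, with derivative $J(\bar x)$. Consequently, every $x$ near $x_0$ has a subgradient $x^*\in\partial g^{**}(x)\cap U$, and then $x=\pi(x^*)$. Thus $g=g^{**}$ near $x_0$, and $f$ is d.c. there. □

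**Definition 2.2.** A *dyadic martingale* is a finite sequence $M_k=M_0+\sum_{j\le k}r_jv_j$, where $M_0$ is constant and $v_j$ depends only on $r_1,\dots,r_{j-1}$. Put
$$\operatorname{Var}(f,M):=\sum_k\mathbb E|\Delta f(M_{k-1},v_k)|.$$
Let $\operatorname{Var}f$ be the supremum over dyadic martingales with values in the unit ball.

The following is a local version of [8, Lemma 2.4].

**Lemma 2.1.** *If $\psi$ controls $f$ on $\mathbb B$, then $\operatorname{Var}f\le\sup_{\mathbb B}\psi-\inf_{\mathbb B}\psi$. If $f$ is continuous and $\operatorname{Var}f<\infty$, then $f$ has a control function $\psi:\operatorname{int}\mathbb B\to[0,\operatorname{Var}f]$.*

*Proof.* The first assertion follows from $\sum_{k\le n}\mathbb E\Delta\psi(M_{k-1},v_k)=\mathbb E\psi(M_n)-\psi(M_0)$. For the second, put
$$\psi(x)=\operatorname{Var}f-\sup\{\operatorname{Var}(f,M):M_0=x,\ M\text{ takes values in }\mathbb B\}.$$
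Joining martingales that start at $x+h$ and $x-h$ by an initial step gives $\Delta\psi\ge|\Delta f|$. Locally bounded midpoint convex functions on an open convex set are continuous and convex. □

Besides (Q), we shall use the condition

**(S$_s$)** every $C^s$ function on $X$ is locally d.c.

**Lemma 2.2.** *(i) If every $m$-homogeneous polynomial on $X$ is d.c. on some ball, then all polynomials $P$ of degree at most $m$ are d.c. on $X$, and $\operatorname{Var}P\le C\sup_{\mathbb B}|P|$.*

*(ii) If (S$_s$) holds, there are $C,R$ such that $\operatorname{Var}f\le C\|f\|_{s,R\mathbb B}$ for every $f$ whose $C^s$ norm is finite on all balls.*

*(iii) These estimates pass, with new constants independent of $E$, to every finite-dimensional $E$ such that $E^*$ embeds into $X^*$ with distortion at most 2.*

*Proof.* For $m$-homogeneous $P$ we have $m!P(x)=\sum_j(-1)^{m-j}\binom mjP(a+jx)$. So if $P$ is d.c. near $a$, it is d.c. near 0, and hence on $X$ [8, Proposition 2.15]. Its directional derivatives are linear combinations of its translates, so they are d.c. too. Every $(m-1)$-homogeneous $P_1$ is such a derivative: choose $\ell\in X^*$ and $a\in X$ with $\ell(a)=1$, and differentiate $\int_0^{\ell(x)}P_1(x-\ell(x)a+ta)\,dt$ in the direction $a$. Descending induction gives the first assertion.

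Consider the Banach space of polynomials in (i), or the Fréchet space of functions in (ii). By Lemma 2.1, it is covered by the closed absolutely convex sets $\{f:\operatorname{Var}f(\cdot/n)\le n\}$. By Baire's theorem, one of them is a neighborhood of 0. Dilation is an automorphism of either space, and the estimates follow.

For (iii), take $U:E^*\to X^*$ with $\|a\|\le\|Ua\|\le2\|a\|$, and put $A=2U^*|_X$. Then $\|A\|\le4$ and, by separation, $A(\mathbb B)\supset\mathbb B_E$. A dyadic martingale in $\mathbb B_E$ lifts to $\mathbb B$: lift its terminal values and take conditional expectations. Hence $\operatorname{Var}f\le\operatorname{Var}(f\circ A)$ for functions $f$ on $E$. □

For $2<\sigma\le4$, Hölder's inequality gives
$$\Big\|x\mapsto\sum_i\varepsilon_i|x_i|^\sigma\Big\|_{\sigma,R\mathbb B_{\ell_\sigma^n}}\le C(\sigma,R), \tag{2.2}$$
independently of $n$ and of the signs.

Recall that a space has *type $p$* if $\mathbb E\|\sum\varepsilon_ix_i\|\le C(\sum\|x_i\|^p)^{1/p}$ for all finite families. The Maurey–Pisier theorem [11] states that an infinite-dimensional space contains every $\ell_{p_0}^n$ with distortion at most 2, where $p_0$ is the supremum of its types.

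**Proposition 2.2.** *If (Q) holds, then $X^*$ has type $p$ for some $p$ with $p'<4$. If (S$_s$) also holds and $s>2$, then $X^*$ has type $p$ whenever $p'>s$.*

*Proof.* We may assume $\dim X=\infty$. Let $p_0$ be the supremum of the types of $X^*$, and put $q_0=p_0'$. The estimates of Lemma 2.2 hold uniformly on the spaces $\ell_{q_0}^n$.

Suppose $q_0\ge4$. Let $h_I$ be the $L^2$-normalized Haar function of an interval $I$. Define
$$P(x)=\sum_I\Big(\int_0^1x^2h_I\Big)^2,$$
where $I$ runs over the dyadic intervals of lengths $4^{-j}$, $j\ge0$. Bessel's inequality gives $0\le P(x)\le\|x\|_{L^{q_0}}^4$. If $x^2=\mathbf 1_{[0,t)}$, then $P(x)$ equals the Takagi-type function
$$W(t)=\sum_{j\ge0}4^{-j}\operatorname{dist}(4^jt,\mathbb Z)^2.$$

Let $[a-h,a+h]$ be a dyadic interval of length $4^{-n}$. The $j$th term contributes $4^jh^2$ to $\Delta W(a,h)$ if $j<n$, contributes $-4^{-n}/4$ if $j=n$, and contributes 0 if $j>n$. Hence $\Delta W(a,h)\le-4^{-n}/6$. The continuous function $W$ is therefore nowhere differentiable, and so has infinite variation.

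The martingale $M_k=\sum_{i\le k}r_i\mathbf 1_{[(i-1)4^{-n},i4^{-n})}$ lies in the unit ball of an isometric copy of $\ell_{q_0}^{4^n}$. We obtain the contradiction
$$\operatorname{Var}(P,M)=\sum_k|W(k4^{-n})-W((k-1)4^{-n})|\longrightarrow\infty.$$

Now suppose (S$_s$) holds and $s<q_0<4$; compare [16]. By (2.2), $\ell_{q_0}^n$ carries a function $b$ supported in the ball of radius $1/3$, with $b(0)=1$ and $C^s$ norm bounded independently of $n$. Put $\gamma=n^{-1/q_0}$ and $M_k=\gamma\sum_{i\le k}r_ie_i$. The values of $M$ are $\gamma$-separated. Let $f=\gamma^s\sum_yb((\cdot-y)/\gamma)$, where $y$ runs over the values at even times. Its $C^s$ norm is bounded, while $\operatorname{Var}(f,M)=n^{1-s/q_0}\to\infty$. This is again a contradiction. □

For a dyadic martingale in $\mathbb B$ and $0<\delta\le1$, define the *exit times*
$$t_0=0,\qquad t_{i+1}=\min\{k>t_i:\|M_k-M_{t_i}\|>\delta\},$$
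with $\min\emptyset=\infty$. Let $N_\delta$ be the number of finite $t_i$ with $i\ge1$. Every $k$ with $\|v_k\|>2\delta$ is an exit time.

If $X$ has a $q$-uniformly convex renorming, Pisier's inequality [13] gives $\sum\mathbb E\|d_i\|^q\le C\,\mathbb E\|\sum d_i\|^q$ for martingale differences $d_i$. Sampling $M$ at the exit times yields
$$\mathbb EN_\delta\le C\delta^{-q}. \tag{2.3}$$

**Proposition 2.3.** *Let $s=m+\alpha>q(X)$, and assume that all $m$-homogeneous polynomials are d.c. Then $\operatorname{Var}f\le C\|f\|_{s,\mathbb B}$. In particular, every $C^s$ function on an open subset of $X$ is locally d.c.*

*Proof.* Fix $q\in(q(X),s)$. Let $\Phi_n$ be the supremum of $\operatorname{Var}(f,M)$ over convex $D\subset\mathbb B$, functions with $\|f\|_{s,D}\le1$, and dyadic martingales in $D$ with at most $n$ steps. Clearly $\Phi_n\le2n$.

Fix such $D,f,M$. Steps with $\|v_k\|>2\delta$ contribute at most $2\mathbb EN_\delta$. Condition on the past at a finite time $t_i$, and put $a=M_{t_i}$. Keep the steps $t_i<k\le t_{i+1}$ with $\|v_k\|\le2\delta$. This choice is predictable, and only the last step of the block can be omitted. We obtain a dyadic martingale in $D\cap(a+3\delta\mathbb B)$.

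Let $P$ be the Taylor polynomial of order $m$ of $f$ at $a$. Since $|P|\le e^2$ on $\mathbb B$, Lemma 2.2 gives $\operatorname{Var}P\le K$ for a fixed $K$. The function
$$y\mapsto(3\delta)^{-s}(f-P)(a+3\delta y)$$
has $C^s$ norm at most 1 on $\mathbb B\cap(3\delta)^{-1}(D-a)$. Thus the block contributes at most $K+(3\delta)^s\Phi_n$. Summing and using (2.3), we get
$$\Phi_n\le2C\delta^{-q}+(1+C\delta^{-q})\big(K+(3\delta)^s\Phi_n\big).$$
Choose $\delta$, independently of $n$, so that the coefficient of $\Phi_n$ on the right is at most $1/2$. Then $\sup_n\Phi_n<\infty$. The last assertion follows from Lemma 2.1 after translation and dilation. □

## 3. Main results

Proposition 2.3 requires a bound on $q(X)$, and our first task is to obtain it from (Q). Up to Theorem 3.1 we assume (Q) and fix an exponent $\sigma$ in one of two ways:

- **Case 1:** $\sigma=4$.
- **Case 2:** $2<s<\sigma<4$, where $s\ne3$ and (S$_s$) holds.

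By Proposition 2.2, in both cases $X^*$ has type $p$ for some $p$ with $p'<\sigma$.

The next definition is a probabilistic analogue of the asymptotic structure of Maurey, Milman and Tomczak-Jaegermann [10].

**Definition 3.1.** A *chain* is a sequence $w=(w_1,\dots,w_L)$ of finitely valued random vectors in $X^*$. Its *weak size* is
$$\omega(w):=\max_k\ \sup_y\big(\mathbb E\langle y,w_k\rangle^2\big)^{1/2},$$
where $y$ runs over the functions of $(w_1,\dots,w_{k-1})$ with values in $\mathbb B_{X^{**}}$. A seminorm $\nu$ on $\mathbb R^L$ is a *limit seminorm* if, for every $\eta>0$, there is a chain with $\omega(w)\le\eta$ all of whose values satisfy
$$\Big|\,\Big\|\sum_ka_kw_k\Big\|-\nu(a)\Big|\le\eta\|a\|_1\qquad(a\in\mathbb R^L).$$

Deleting or rescaling coordinates preserves limit seminorms. Conditioning a chain on an event $A$ multiplies its weak size by at most $\mathbb P(A)^{-1/2}$.

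Let $T=\bigcup_{k=1}^L\{-1,1\}^k$, ordered by extension. Write $|I|$ for the length of a node $I$, and $T_I$ for the set consisting of $I$ and its descendants. A subset of $T$ is *initial* if it contains all ancestors of its elements.

**Lemma 3.1.** *Let $\nu$ be a limit seminorm with $\nu(e_k)=1$ for all $k$. There is a norm $\mu$ on $\mathbb R^T$ such that:*

*(i) its restriction to every branch is $\nu$;*

*(ii) $\mu(a\mathbf 1_S)\le\mu(a)$ for every initial set $S$;*

*(iii) $(\mathbb R^T,\mu)$ embeds into $X^*$ with distortion at most 2.*

*Proof.* Take a chain $w$ as in Definition 3.1, and generate vectors $(w_I)_{I\in T}$ level by level. Given the previous levels, draw the vectors on level $k$ independently. For $w_I$, use the conditional law of $w_k$ given that $w_1,\dots,w_{k-1}$ equal the vectors at the ancestors of $I$. Every branch has the law of $w$. The conditional law of $w_I$ given all vectors outside $T_I$ is the law just prescribed.

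Fix $a$ and an initial set $S$. Choose a norming functional $y$ for $\sum_{I\in S}a_Iw_I$ as a function of $(w_I)_{I\in S}$. If $I\notin S$, then $S\cap T_I=\emptyset$. Hence, with $k=|I|$,
$$\mathbb E\langle y,w_I\rangle^2\le\mathbb E\sup_{\|y_0\|\le1}\mathbb E\big[\langle y_0,w_k\rangle^2\mid w_1,\dots,w_{k-1}\big]\le\eta^2.$$
It follows that
$$\mathbb E\Big(\Big\|\sum_{I\in S}a_Iw_I\Big\|-\Big\|\sum_{I\in T}a_Iw_I\Big\|\Big)_+\le\eta\|a\|_1.$$

For any finite set of vectors $a$, we can therefore choose $\eta$ and an outcome for which all these defects, over all $S$, are as small as we wish. The seminorms $a\mapsto\|\sum a_Iw_I\|$ are bounded by $(1+\eta)\|a\|_1$. Exhaust a countable dense set of vectors and let $\eta\to0$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a seminorm $\mu$ satisfying (i) and (ii). These two properties give $|a_I|\le2\mu(a)$. So $\mu$ is a norm, and uniform convergence on its sphere gives (iii). □

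For a seminorm $\nu$, put $Z_\nu=\{z:\langle z,a\rangle\le\nu(a)\text{ for all }a\}$. The next proposition shows that delta-convexity prevents cancellation between powers of the coordinates.

**Proposition 3.1.** *There is a constant $C$, independent of $L$, such that for every limit seminorm with $\nu(e_k)=1$ for all $k$, and all signs $\varepsilon_k$,*
$$S_\nu:=\sup_{z\in Z_\nu}\sum_k|z_k|^\sigma\le C\Lambda(\varepsilon),\qquad\Lambda(\varepsilon):=\sup_{z\in Z_\nu}\Big|\sum_k\varepsilon_k|z_k|^\sigma\Big|. \tag{3.1}$$

*Proof.* Let $E$ be the dual of the space in Lemma 3.1, and define on $E$
$$f(x)=\sum_{I\in T}\varepsilon_{|I|}|x_I|^\sigma.$$

**Step 1.** We prove that
$$\sup_{\mathbb B_E}|f|\le C\Lambda(\varepsilon). \tag{3.2}$$
Fix $x\in\mathbb B_E$ and put
$$m_I=\sup\{\langle x,a\rangle:\operatorname{supp}a\subset T_I,\ \mu(a)\le1\}\le1.$$
These numbers do not increase on passing to descendants.

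Let $\mathcal A$ be a set of pairwise incomparable nodes, and let $a^I$ be supported in $T_I$ for $I\in\mathcal A$. By Lemma 3.1(ii), deleting terms from $\sum a^I$ does not increase its norm. Changing signs therefore changes the norm by a factor of at most 2. Type $p$ gives $\mu(\sum a^I)\le C(\sum\mu(a^I)^p)^{1/p}$, and by duality
$$\sum_{I\in\mathcal A}m_I^{p'}\le C. \tag{3.3}$$

We now use a heavy path decomposition, in the manner of [15]. Join every nonterminal node to one child for which $m_I$ is largest. This partitions $T$ into paths ending on level $L$. Let $\mathcal H$ be the set of their first nodes.

A path that starts in the initial set $\{I:m_I>t\}$ stays in it until it reaches a maximal element of this set. Different paths reach different maximal elements, and these are pairwise incomparable. By (3.3), at most $Ct^{-p'}$ nodes of $\mathcal H$ satisfy $m_I>t$. Since $p'<\sigma$,
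$$\sum_{I\in\mathcal H}m_I^\sigma\le C\int_0^1\sigma t^{\sigma-1-p'}\,dt\le C.$$

Consider the path starting at $I$, with $|I|=k$. List the coordinates of $x$ along it, preceded by $k-1$ zeros. Lemma 3.1 gives $\nu(a\mathbf 1_{[k,L]})\le2\nu(a)$, so this vector lies in $2m_IZ_\nu$. The contribution of the path to $f(x)$ thus has absolute value at most $(2m_I)^\sigma\Lambda(\varepsilon)$. Summation proves (3.2).

**Step 2.** We prove that $\operatorname{Var}f\ge S_\nu/3$. Fix $z\in Z_\nu$. Let $M_L$ have coordinates $z_1,\dots,z_L$ along the random branch $(r_1,\dots,r_L)$, and 0 elsewhere. By Lemma 3.1(i) and (ii), $M_L\in\mathbb B_E$. Put $M_k=\mathbb E[M_L\mid r_1,\dots,r_k]$.

On a level $l\le k$, $M_k$ has one coordinate $z_l$. On a level $l>k$, it has $2^{l-k}$ coordinates $2^{k-l}z_l$. All other coordinates vanish. With $b_l=\varepsilon_l|z_l|^\sigma$ and $\kappa=2^{1-\sigma}\le1/2$, this gives
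$$f(M_k)=\sum_{l\le k}b_l+\sum_{l>k}\kappa^{l-k}b_l.$$
These values are deterministic. Hence
$$D_k:=\Delta f(M_{k-1},v_k)=(1-\kappa)\sum_{l\ge k}\kappa^{l-k}b_l.$$
With $D_{L+1}=0$, we have $(1-\kappa)b_k=D_k-\kappa D_{k+1}$. Thus $\sum|b_k|\le3\sum|D_k|\le3\operatorname{Var}f$.

**Step 3.** In Case 1, $f$ is a 4-homogeneous polynomial. Lemma 2.2(iii) and the first two steps give (3.1).

In Case 2, they give $S_\nu\le C\|f\|_{s,R\mathbb B_E}$. Applying (3.2) with all signs positive shows that $\sum|x_I|^\sigma\le CS_\nu\|x\|^\sigma$. By (2.2), (3.2) and homogeneity,
$$A:=\sup_{(R+1)\mathbb B_E}|f|\le C\Lambda(\varepsilon),\qquad B:=\|f\|_{\sigma,(R+1)\mathbb B_E}\le CS_\nu.$$
For every $\theta>0$ we have the interpolation inequality $\|f\|_{s,R\mathbb B_E}\le\theta B+C_\theta A$, with $C_\theta$ independent of $E$. Indeed, Taylor's formula gives $\|D^jf\|\le C(t^{-j}A+t^{\sigma-j}B)$ on $R\mathbb B_E$ for $j<\sigma$ and $0<t\le1$. This also handles Hölder quotients at distances greater than any fixed $t_1\le1$. At smaller distances they are at most $t_1^{\min\{\sigma-m,1\}-\alpha}B$, and this exponent is positive.

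Taking $\theta$ small and absorbing the term $C\theta S_\nu$ proves (3.1). □

Random signs do produce cancellation when the coordinates are small. Comparing this with (3.1) gives an upper estimate for limit seminorms.

**Proposition 3.2.** *For every $q>\sigma$ there is $K\ge1$ such that all limit seminorms, of every length, satisfy*
$$\nu(e_1+\dots+e_L)^{q'}\le K\sum_k\nu(e_k)^{q'}. \tag{3.4}$$

*Proof.* Delete null coordinates and normalize the others. By duality, it suffices to bound $Z_\nu$ in $\ell_q$ when $\nu(e_k)=1$. Since $|z_k|\le1$ and $q>\sigma$ is arbitrary, it is enough to bound
$$D:=\max_{z\in Z_\nu,\ A\ne\emptyset}|A|\min_{k\in A}|z_k|^q.$$
Choose a maximizing pair, and write $n=|A|$ and $D=n\gamma^q$, with $0<\gamma\le1$. Apply Proposition 3.1 to the restriction of $\nu$ to $\mathbb R^A$. By the Hahn–Banach theorem its polar is the projection of $Z_\nu$, so
$$n\gamma^\sigma\le C\,\mathbb E\sup_{z\in Z_\nu}\Big|\sum_{k\in A}\varepsilon_k|z_k|^\sigma\Big|. \tag{3.5}$$

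For $R\ge1$, put $\phi(t)=\min\{|t|,R\gamma\}^\sigma$. The contraction principle [9, Theorem 4.12] states that, for a Lipschitz function with $\phi(0)=0$,
$$\mathbb E\sup_z\Big|\sum\varepsilon_k\phi(z_k)\Big|\le2\operatorname{Lip}(\phi)\,\mathbb E\sup_z\Big|\sum\varepsilon_kz_k\Big|.$$
Since $\nu$ inherits type $p$ from $X^*$, the right-hand side is at most $C(R\gamma)^{\sigma-1}n^{1/p}$. For every $z\in Z_\nu$, the remainder satisfies
$$\sum_k\big(|z_k|^\sigma-\phi(z_k)\big)\le\int_{R\gamma}^\infty\sigma t^{\sigma-1}Dt^{-q}\,dt=\frac\sigma{q-\sigma}R^{\sigma-q}n\gamma^\sigma.$$
Fix $R$, independently of $\nu$, so large that this term can be absorbed in (3.5). We obtain $\gamma n^{1/p'}\le C$. Therefore $D=n\gamma^q\le n\gamma^{p'}\le C$. □

We now pass from limit seminorms to martingales.

**Proposition 3.3.** *For every $q>\sigma$ there is $C_q$ such that*
$$\mathbb E\Big\|\sum_{j=1}^nd_j\Big\|\le C_qn^{1-1/q} \tag{3.6}$$
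*for all $X^*$-valued martingale differences on finite probability spaces with $\|d_j\|\le1$.*

*Proof.* Put $u=q'<2$, take $K$ from (3.4), and fix $L\ge2$. Call a tuple $(w_1,\dots,w_L)$ *bad* if $\|\sum w_k\|^u>2K\sum\|w_k\|^u$.

We claim that there is $\eta_L>0$ with the following property: a chain all of whose values are bad and satisfy $1\le\sum\|w_k\|\le2$ has weak size at least $\eta_L$.

Suppose not. The seminorms bounded by $2\|\cdot\|_1$ form a compact set for uniform convergence on the $\ell_1$ ball. Given $\eta>0$, partition this set into $N$ parts of diameter at most $\eta$. Take a chain of the above kind with weak size at most $\eta/\sqrt N$. Condition it on the most probable part containing the seminorm $a\mapsto\|\sum a_kw_k\|$. The new chain has weak size at most $\eta$, and all its seminorms are within $\eta$ of one another. As $\eta\to0$, compactness gives a limit seminorm with
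$$\sum\nu(e_k)\ge1,\qquad\nu\Big(\sum e_k\Big)^u\ge2K\sum\nu(e_k)^u.$$
This contradicts (3.4) and proves the claim.

For an arbitrary chain and $j\in\mathbb Z$, let $A_j$ be the event that its value is bad and $2^j\le\sum\|w_k\|<2^{j+1}$. Conditioning and rescaling give $\mathbb P(A_j)\le\min\{1,4^{-j}\omega(w)^2\eta_L^{-2}\}$. Multiply by $2^{(j+1)u}$ and sum over $j$. Since $u<2$, we obtain
$$\mathbb E\Big\|\sum w_k\Big\|^u\le2K\sum\mathbb E\|w_k\|^u+C_L\,\omega(w)^u. \tag{3.7}$$

Let $\Theta(n)$ be the supremum of $\mathbb E\|\sum_{j\le n}d_j\|^u$ over the martingale differences in the statement. Split $Ln$ differences into $L$ consecutive blocks of length $n$. By orthogonality of scalar martingale differences, the chain of block sums has weak size at most $\sqrt n$. Hence (3.7) gives
$$\Theta(Ln)\le2KL\,\Theta(n)+C_Ln.$$
Iteration yields $\Theta(L^j)\le C_L'(2KL)^j$. The function $\Theta$ is nondecreasing and $K$ is independent of $L$. Thus $\Theta(n)=O(n^{1+\theta})$ for every $\theta>0$. Since $q>\sigma$ was arbitrary, (3.6) follows. □

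**Theorem 3.1.** *Every Banach space satisfying (Q) has an equivalent $q$-uniformly convex norm for every $q>4$. In particular, it is superreflexive. In Case 2, such a norm exists for every $q>\sigma$.*

*Proof.* Fix $q>\sigma$ and a dyadic martingale in $\mathbb B$. Let $\xi_1,\xi_2,\dots$ be its increments between successive exit times, with these times truncated at the terminal time. Choose norming functionals $y_i$ for $\xi_i$, and put $d_i=\frac12(y_i-\mathbb E_{i-1}y_i)$, using the sampled filtration. Orthogonality and (3.6) give
$$n\delta\,\mathbb P(N_\delta\ge n)\le\sum_{i\le n}\mathbb E\|\xi_i\|=2\,\mathbb E\Big\langle\sum_{i\le n}d_i,\sum_{i\le n}\xi_i\Big\rangle\le4C_qn^{1-1/q}.$$
For $n=\lceil(8C_q/\delta)^q\rceil$, the probability is at most $1/2$. Restarting at $t_n,t_{2n},\dots$ gives $\mathbb P(N_\delta\ge jn)\le2^{-j}$. Hence (2.3) holds for every $q>\sigma$.

Steps longer than $2\delta$ occur at exit times. Applying (2.3) with an exponent between $\sigma$ and $q$, and summing over dyadic $\delta$, we get $\sum_k\mathbb E\|v_k\|^q\le C$.

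We finish with Pisier's construction [13]. The function
$$\psi(x)=-\sup\Big\{\sum_k\mathbb E\|v_k\|^q:M_0=x,\ M\text{ takes values in }\mathbb B\Big\}$$
is bounded and even. As in Lemma 2.1, $\Delta\psi(x,h)\ge\|h\|^q$. So $\psi$ is minimal at 0, and is convex and Lipschitz on $\frac12\mathbb B$. The set $D=\{x:\psi(x)-\psi(0)+\|x\|\le1/4\}$ is a symmetric convex neighborhood of 0 contained in $\frac14\mathbb B$. If $x\pm h\in D$, the defining function is at most $1/4-\|h\|^q$ at $x$. Hence $(1+c\|h\|^q)x\in D$. The Minkowski functional of $D$ is the required norm. □

To return to (1.1), we must replace control functions by squares of smooth norms. Every superreflexive space has an admissible norm [5, Chapter IV].

**Proposition 3.4.** *Assume (Q), and fix an admissible norm whose modulus of smoothness is $O(t^\beta)$, with $1<\beta<2$. Let $a\in X$, $\epsilon>0$ and $B_j=a+j\mathbb B$. There is $C$ such that, for every $C^\infty$ function $f$ with $\|f\|_{8,B_7}\le1$, there is a convex, positively 2-homogeneous function $N$ on $X$ satisfying*
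$$0\le N(x)\le C\|x\|^2,\qquad\Delta N(x,z)\le C\|z\|^\beta\qquad(x,z\in\mathbb B), \tag{3.8}$$
*for which $N\pm f$ are locally convex on $\{x\in\operatorname{int}B_1:\|x\|>\epsilon\}$.*

*Proof.* Call a function $F$ *regular* if it is Lipschitz on $X$ and $|\Delta F(x,z)|\le C\|z\|^\beta$ for all $x,z$. Let $\chi:\mathbb R\to\mathbb R$ be smooth with bounded first and second derivatives. Composition with $\chi$ preserves regularity, and $\chi(\|\cdot\|)$ is regular if $\chi$ is constant near 0. All constants below are independent of $f$.

**Step 1.** For a dyadic martingale $(M_k)_{k\le n}$ in $X$, put $e(M)=\mathbb E\|M_n\|-\|M_0\|\ge0$. We claim that
$$\sum_k\mathbb E\Big[\mathbf 1_{\{M_{k-1}\in B_3,\ \|v_k\|\le1\}}|\Delta g(M_{k-1},v_k)|\Big]\le C_1(1+e(M))\|g\|_{5,B_6}. \tag{3.9}$$
Suppose $\|g\|_{5,B_6}\le1$. Theorem 3.1, Proposition 2.3 and Lemma 2.1 give a control function $\psi_0:\operatorname{int}B_6\to[0,C_0]$. The function $\varphi=\max\{\psi_0,C_0(\|\cdot-a\|-4)\}$ equals its second entry outside $B_5$, so it extends convexly to $X$. It equals $\psi_0$ on $B_4$, and $\varphi-C_0\|\cdot\|$ is bounded. The left side of (3.9) is at most $\mathbb E\varphi(M_n)-\varphi(M_0)$, which proves the claim.

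**Step 2.** Let $\|g\|_{7,B_7}\le1$. We construct a regular control function. Choose a regular $\zeta:X\to[0,1]$ equal to 1 on $B_2$ and to 0 outside $B_3$. Put $H(x,h)=\zeta(x)|\Delta g(x,h)|$ for $x\in B_3$ and $\|h\|\le1$, and $H=0$ otherwise. Let $\theta$ be the convolution of $(t-\epsilon/2)_+$ with an even mollifier supported in $[-\epsilon/4,\epsilon/4]$. For $K=(C_1+1)\max\{1,2/\epsilon\}$, define
$$\psi(x)=\inf_{M_0=x}\Big[K\,\mathbb E\theta(\|M_n\|)-\sum_k\mathbb EH(M_{k-1},v_k)\Big],$$
where the infimum is over all dyadic martingales in $X$.

The constant martingale gives $\psi(x)\le K\theta(\|x\|)\le K\|x\|$. By (3.9), the bracket is at least $K(\|x\|-\epsilon/2)-C_1+e(M)$. Thus $\psi\le0$ on $\frac\epsilon4\mathbb B$, $\psi(x)\ge1$ when $\|x\|\ge\epsilon$, and almost minimizing martingales satisfy $e(M)\le C$. Joining martingales gives $\Delta\psi\ge H$. So $\psi$ is convex and $K$-Lipschitz.

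For $\|z\|\le1$, translate an almost minimizing martingale by $\pm z$ to obtain competitors at $x\pm z$. The terminal term contributes at most $C\|z\|^\beta$ to $\Delta\psi(x,z)$. A step $(y,h)$ contributes
$$H(y,h)-\tfrac12H(y+z,h)-\tfrac12H(y-z,h).$$
This is nonpositive unless $y\in B_3$ and $\|h\|\le1$. In that case put $g_\pm=g(\cdot\pm z)-g$ and $g_0=(g_++g_-)/2$. The triangle inequality and the product rule for differences bound the contribution by
$$|\Delta\zeta(y,z)|\,|\Delta g(y,h)|+|\Delta g_0(y,h)|+\tfrac12\sum_\pm|\zeta(y\pm z)-\zeta(y)|\,|\Delta g_\pm(y,h)|.$$
We have $\|g_\pm\|_{5,B_6}\le C\|z\|$ and $\|g_0\|_{5,B_6}\le C\|z\|^2$. Now (3.9) gives $\Delta\psi(x,z)\le C\|z\|^\beta$. Hence $\psi$ is regular.

Compose $\psi$ with a smooth convex function that vanishes on $(-\infty,0]$ and has slope 1 on $[1,\infty)$. We obtain a regular convex function $\Psi_g\ge0$ that vanishes on $\frac\epsilon4\mathbb B$ and satisfies
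$$\Delta\Psi_g(x,h)\ge|\Delta g(x,h)|\quad\text{if }x\in B_2,\ \|h\|\le1,\ \|x\|\ge\epsilon,\ \|x\pm h\|\ge\epsilon. \tag{3.10}$$

**Step 3.** Put $\tilde f(x)=f'(x)x-2f(x)$, so that $\|\tilde f\|_{7,B_7}\le C$. Apply Step 2 to $f$ and, after scaling, to $\tilde f$, and let $\Psi=\Psi_f+\Psi_{\tilde f}$. With $\kappa=1/(1+\|a\|)$, define
$$N(x)=\frac2\kappa\int_0^\infty\Psi(\tau x)\,\tau^{-3}\,d\tau.$$
This function is convex and positively 2-homogeneous. It satisfies (3.8) because $\Psi$ is regular, $\Psi$ vanishes near 0, and $\beta<2$.

Let $x\in B_1$ and $\|h\|\le1/2$, with $x$ and $x\pm h$ of norm at least $\epsilon$. For $1\le\tau\le1+\kappa$, the pair $(\tau x,\tau h)$ satisfies the conditions in (3.10). The derivative of $b(\tau)=\tau^{-2}\Delta f(\tau x,\tau h)$ is $\tau^{-3}\Delta\tilde f(\tau x,\tau h)$. Therefore
$$|\Delta f(x,h)|=|b(1)|\le\int_1^{1+\kappa}\big(\kappa^{-1}|b|+|b'|\big)\,d\tau\le\Delta N(x,h).$$
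This proves the local convexity of $N\pm f$. □

We can now prove the main result.

**Theorem 3.2.** *For every real Banach space $X\ne\{0\}$, the following are equivalent.*

*(a) Every continuous 4-homogeneous polynomial is d.c. on some ball.*

*(b) Every continuous polynomial is d.c. on $X$.*

*(c) $q(X)\le4$, and for every $s>q(X)$ all $C^s$ functions on open subsets of $X$ are locally d.c.*

*(d) For every $\bar x$ and every $C^\infty$ function $f$ near $\bar x$, there is an admissible norm for which $f$ is V-p.l.n. at $\bar x$.*

*(e) For every such $\bar x$ and $f$, there are an admissible norm and $\rho>0$ such that, for all small $\lambda>0$, $\pi^{f,\lambda}_{\bar x,\rho}$ is single-valued and continuous near $J(\bar x)$.*

*If these conditions hold and $1<s<q(X)$, then some $C^s$ function on $X$ is not locally d.c.*

*Proof.* Assume (a). Theorem 3.1 gives $q(X)\le4$, and Lemma 2.2 shows that all polynomials of degree at most four are d.c. Proposition 2.3 now gives (c) for $q(X)<s\le5$, and hence for larger $s$. Lemma 2.2(i) gives (c)⇒(b), and (b)⇒(a) is trivial. Proposition 2.1 gives (d)⇒(e)⇒(a).

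To prove (a)⇒(d), fix an admissible norm. We seek a convex, positively 2-homogeneous $N$ satisfying (3.8) such that $N\pm f$ are convex near $\bar x$. This requirement is invariant under dilation and scalar multiplication, so we may assume $\|f\|_{8,\bar x+7\mathbb B}\le1$. If $\bar x\ne0$, apply Proposition 3.4 with $a=\bar x$ and $\epsilon=\|\bar x\|/2$.

If $\bar x=0$, write $f$ as an affine function plus a quadratic form $P$ plus the Taylor remainder $R$. The functions $R_j(x)=4^jR(2^{-j}x)$, $j\ge0$, satisfy $\|R_j\|_{8,7\mathbb B}\le C2^{-j}$. Apply Proposition 3.4 with $a=0$ and $\epsilon=1/3$ to $P$ and to each $R_j$, scaling by their norms. The resulting functions $N_P,N_j$ have summable constants in (3.8).

By homogeneity, $N_P\pm P$ are locally convex off 0, and $N_j\pm R$ are locally convex where $2^{-j}/3<\|x\|<2^{-j}$. Put $N=N_P+\sum_jN_j$. Then $N\pm f$ are locally convex on the punctured open unit ball and differentiable at 0. They are therefore convex along every segment in that ball.

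In both cases, define an equivalent norm by
$$|x|^2=\|x\|^2+N(x)+N(-x).$$
For some finite $q$, we have $c\|h\|^q\le\Delta(|\cdot|^2)(x,h)\le C\|h\|^\beta$ on bounded sets. Thus $|\cdot|$ is admissible. Since $f+|\cdot|^2$ is convex near $\bar x$, Proposition 2.1(i) gives (d).

Finally, suppose that (a) and (S$_s$) hold with $1<s<q(X)$. If $q(X)>2$, increase $s$ so that $2<s<q(X)$ and $s\ne3$, and choose $\sigma\in(s,q(X))$. Case 2 of Theorem 3.1 gives the contradiction $q(X)\le\sigma$. If $q(X)=2$, take a primitive of a nowhere differentiable $(s-1)$-Hölder function on $\mathbb R$. Its composition with a nonzero functional is $C^s$ and is not locally d.c. □

We end the section by showing that the number four is optimal.

**Remark 3.1.** Let $X=L^p[0,1]$ with $1<p<\infty$. Then $q(X)=\max\{2,p\}$, and martingale differences are unconditional in $L^2(X)$ [14]. We check that every polynomial $P$ of degree at most three is d.c.

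For a bounded bilinear form $A$ and suitable fixed signs,
$$\sum_k|A(v_k,v_k)|=\mathbb E_\varepsilon A\Big(\sum\varepsilon_kv_k,\sum\pm\varepsilon_kv_k\Big)\le\|A\|\,\mathbb E_\varepsilon\Big\|\sum\varepsilon_kv_k\Big\|^2.$$
Also $\Delta P(x,h)=\frac12D^2P(x)(h,h)$, and $D^2P$ is affine. For a dyadic martingale in $\mathbb B$, Jensen's inequality and unconditionality give
$$\operatorname{Var}(P,M)\le\tfrac12\mathbb E\sum_k|D^2P(M_n)(v_k,v_k)|\le C\sup_{\mathbb B}\|D^2P\|.$$
So these polynomials are d.c. by Lemmas 2.1 and 2.2.

For $p\ge4$, Proposition 2.2 shows that (a) fails. Hence degree four cannot be replaced by degree three in (a). For $p<4$, Proposition 2.3 with $s=4$ shows that (a) holds. Hence no smaller constant can replace 4 in (c).

## 4. Conclusions

We have reduced the question of whether the local V-Moreau theory covers all smooth functions, after renorming, to a question about quartic polynomials. Every nonzero real Banach space satisfies exactly one of the following alternatives.

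- Some continuous 4-homogeneous polynomial is d.c. on no ball, and so is V-p.l.n. at no point for any admissible norm. This happens whenever $q(X)>4$, and in particular on every nonreflexive space.
- The space is superreflexive with $q(X)\le4$, and all continuous polynomials are d.c. The critical smoothness for local delta-convexity is $q(X)$. Every $C^\infty$ function has, around any prescribed point, a single-valued Hölder continuous local generalized projection for a suitable admissible norm and small $\rho,\lambda$.

We have not treated the borderline smoothness $s=q(X)$, and we do not know whether the second alternative can occur with $q(X)=4$.
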